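# WHEN DEPTH MAKES SOFTMAX ATTENTION DIFFUSIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The normal form of a softmax head consists of a metric term $\log K$, a circulation $\zeta$, and a key offset $\beta$. All three vanish when tokens collapse, so known decay bounds cannot tell whether the circulation becomes small *relative to the metric*. We prove that it does when there is no skip connection. For every query-key matrix that is not skew-symmetric and almost every input, the circulation's share decays doubly exponentially, and $\log K$ becomes a multiple of $\beta\beta^\intercal$. The same holds for almost every collapsing input under arbitrary bounded layer-dependent weights with uniformly invertible values, after one generic perturbation shared by all layers. The mechanism is that attention, while contracting the token cloud, expands distances between covariance shapes. In contrast, any damping of the update leaves a positive share of circulation in the limit.

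## 1 INTRODUCTION

Attention is often modeled as diffusion on a graph of tokens. Anonymous (2027) measures the error in this model by writing each head uniquely as $A=\mathrm{softmax}_j(\log K+\zeta+1\beta^\intercal)$, with $\zeta=0$ exactly for diffusive heads. That work finds that the *metric share*

$$r_{\rm met}=\frac{|\log K|^2}{|\log K|^2+|\zeta|^2}$$

rises with depth in pretrained encoders, and connects this to a bound on $\zeta$ by the areas of token triangles. However, for a cloud of diameter $\delta$, the available bounds on $\zeta$ and $\log K$ both have order $\delta^2$, so they say nothing about the ratio. Does propagation through attention actually drive $r_{\rm met}$ to one?

Earlier work gives partial clues. Dong et al. (2021) bound the size of the cloud at a cubic rate. Konda (2026) expands a layer around a collapsed cloud and uses collinear inputs to show that the leading term is nonzero. Candanedo (2026) observes that collinear tokens carry no circulation. The closest dynamical result concerns blurring mean shift, where Carreira-Perpiñán (2006) shows that the principal axis of a Gaussian cluster collapses last. His kernel is symmetric and isotropic, so the covariance obeys independent scalar recursions. Circulation destroys this structure, since the principal axes turn at every layer and can become null directions of the weights. For continuous-time attention, Castin et al. (2025) obtain low-rank limits of Gaussian covariances under assumptions on the weights, and Lin & Chang (2026) construct rotating states on the sphere. Saponati et al. (2025) study symmetry produced by training. None of these works determines the limiting metric share.

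We show that deep heads without skip connections generically satisfy

$$\log K\approx\kappa\,\beta\beta^\intercal,\qquad |\zeta|\ll|\log K|\ll|\beta| .$$

Our results are as follows. **(1)** This law holds for every fixed non-skew weight matrix and almost every input, with no rank, definiteness or smallness assumption (Theorem 3.1). **(2)** It extends to layer-dependent weights and values after a single generic perturbation (Theorem 3.2). **(3)** It fails for every damped step (Theorem 4.1). **(4)** Neither genericity condition can be removed (Proposition 4.2).

## 2 THE PROBLEM SETTING

Let $F\in\mathbb R^{V\times n}$ hold $V\ge2$ tokens on the complete graph, with centroid $\bar f$ and centered features $H=PF$, where $P=I-\frac1V11^\intercal$. Split the query-key matrix as $W=S+B$ into symmetric and skew parts. We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|$ for the operator norm, and $\sigma_1\ge\sigma_2\ge\dots$ for singular values, padded with zeros. Constants $C$ may change between lines.

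By Corollaries 3.6 and 4.4 of Anonymous (2027), the head $A(F)=\mathrm{softmax}_j(FWF^\intercal)$ and the token diameter $\delta$ satisfy

$$\log K=HSH^\intercal,\qquad \zeta=HBH^\intercal,\qquad \beta=HW^\intercal\bar f,\tag{1}$$

$$\delta(A(F)F)\le\big(1-e^{-\|W\|\delta(F)^2}\big)\,\delta(F).\tag{2}$$

**The Covariance Map.** The matrix $PA$ vanishes when $HWH^\intercal=0$. Expanding the softmax therefore shows that $F'=A(F)F$ satisfies

$$H'=\tfrac1V HWH^\intercal H+O(|H|^4),\qquad \bar f'=\bar f+O(|H|).\tag{3}$$

This also holds holomorphically for complex $(\bar f,H)$. For bounded $\bar f$, the constants and the reciprocal of the radius of validity are polynomial in $\|W\|$. To leading order, the covariance thus evolves by

$$\Psi_W(X)=XW^\intercal XWX,\qquad\text{which satisfies}\qquad \Psi_W(N^\intercal XN)=N^\intercal\Psi_{NWN^\intercal}(X)N.\tag{4}$$

Let $\mathcal P$ be the positive definite $k\times k$ matrices, with the complete Riemannian metric $|X^{-1/2}\dot XX^{-1/2}|$ and distance $d$. Congruences are isometries. The *shapes* $\mathcal P_1=\{\det X=1\}$ are identified with $\mathcal P$ modulo scaling. For invertible $Y$, put

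$$\Delta(Y)=\prod_{i<j}\frac{\sigma_i(Y)}{\sigma_j(Y)}=\frac{\prod_{j<k}\|\wedge^jY\|^2}{|\det Y|^{k-1}},\qquad \chi(Y)=\frac{|\det\operatorname{sym}Y|}{|\det Y|}.$$

The first quantity is submultiplicative, and the second is invariant under congruence.

**Proposition 2.1.** *For invertible $W$, the map $\Psi_W$ is a diffeomorphism of $\mathcal P$ with 1-Lipschitz inverse. For $k\ge2$, the Riemannian Jacobian of the induced map of $\mathcal P_1$ is at least*

$$\max\{1,\ 2^{-k^2}\Delta(X^{1/2}WX^{1/2})\}.$$

*If $\chi(W)\ge\varepsilon>0$, it is also at least $1+\eta$, for some $\eta>0$ depending only on $\varepsilon$ and $k$.*

Geometrically, $X$ is the midpoint of $\Psi_W(X)$ and $(W^\intercal XW)^{-1}$. The first assertion is thus an instance of the known nonexpansiveness of resolvents in nonpositive curvature (Bačák, 2014). The Jacobian bounds will prevent a positive volume of clouds from staying round.

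## 3 THE NORMAL FORM AT LARGE DEPTH

Subscripts $\ell$ denote layers. We say that an input *aligns* if there are $\gamma>0$, $\alpha>2$ and scalars $\kappa_\ell$ with $\log|\kappa_\ell|=O(\ell)$ such that

$$|\beta_\ell|=e^{-(\gamma+o(1))3^\ell},\qquad \log K_\ell=\kappa_\ell\,\beta_\ell\beta_\ell^\intercal+O(|\beta_\ell|^\alpha),\qquad \zeta_\ell=O(|\beta_\ell|^\alpha).$$

In that case $1-r_{\rm met}\le e^{-c3^\ell}$ at all large depths, for some $c>0$.

**Theorem 3.1.** *Let $W$ be any real matrix with $S\ne0$. Under $F_{\ell+1}=A(F_\ell)F_\ell$, almost every input aligns, with $\kappa_\ell$ independent of $\ell$.*

The hypothesis is necessary, since $S=0$ forces $\log K=0$. An arbitrarily small symmetric part therefore ends up dominating an arbitrarily large skew part. Moreover, the offset associated with attention sinks ends up determining the metric, up to one scalar.

**Theorem 3.2.** *Let $W_\ell$, $W_{V,\ell}$ and $W_{V,\ell}^{-1}$ be bounded sequences of $n\times n$ matrices. For almost every $Z\in\mathbb R^{n\times n}$, almost every input with $\delta(F_\ell)\to0$ aligns under*

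$$F_{\ell+1}=\mathrm{softmax}_j\big(F_\ell(W_\ell+Z)F_\ell^\intercal\big)F_\ell W_{V,\ell}.$$

By (2), every input of small enough diameter has $\delta(F_\ell)\to0$. The weights may be chosen adversarially, and the same $Z$ serves all layers, so there is no independence across depth to exploit.

**Slow Orbits.** The proofs have two parts. Call a sequence in $\mathcal P$ *slow* if its condition numbers satisfy $\log\operatorname{cond}X_\ell=o(3^\ell)$. A slow orbit describes $k$ axes collapsing with the same exponent. The first part shows that this is exceptional.

**Proposition 3.3.** *Let $k\ge2$ and $X_{\ell+1}=N_\ell^\intercal\Psi_{W_\ell}(X_\ell)N_\ell$.*

*(a) If $N_\ell=I$ and $W_\ell=W$ is invertible and not skew, then the $X_0$ with slow orbits form a null set.*

*(b) The same holds almost surely if the $N_\ell^{\pm1}$ are bounded and the $W_\ell$ are random, with uniformly bounded densities and supports and arbitrary dependence.*

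The second part passes to the softmax dynamics. This needs care, because expansion amplifies the remainder in (3), and that remainder can dominate the short axes of the cloud. Call an input *collapsing* if $\ell^{-1}\log|H_\ell|\to-\infty$.

**Proposition 3.4.** *Let $F_{\ell+1}=\mathrm{softmax}_j(F_\ell W_\ell F_\ell^\intercal)F_\ell$, where, for some unit vector $v_0$ and all $\ell$,*

$$\|W_\ell\|\le e^{C(\ell+1)},\qquad |v_0^\intercal W_\ell v_0|\ge e^{-C(\ell+1)}.\tag{5}$$

*Suppose that for all $2\le k\le n$, all $m$, and almost every $M\in\mathbb R^{k\times n}$, only a null set of $X_m$ have a slow orbit in $\mathcal P$ under $X_{\ell+1}=\Psi_{MW_\ell M^\intercal}(X_\ell)$, $\ell\ge m$. Then, for almost every collapsing input, there are $\gamma,c>0$, a unit vector $v$, and $x_\ell\in\mathbb R^V$ with*

$$H_\ell=x_\ell v^\intercal+O(e^{-c3^\ell}|x_\ell|),\qquad |x_\ell|=e^{-(\gamma+o(1))3^\ell},\qquad \bar f_\ell=\bar f_\infty+O(e^{-c3^\ell}).\tag{6}$$

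*Moreover, preimages of null sets under $F_0\mapsto(\bar f_\infty,\pm v)$ are null.*

## 4 WHERE CIRCULATION SURVIVES

**Damped Steps.** The update in Theorem 3.1 is a unit Euler step of $\dot F=(A-I)F$. Every shorter step behaves differently.

**Theorem 4.1.** *Let $V\ge3$, $S\neq0$, $B\ne0$ and $0<\tau<1$. Under $F_{\ell+1}=(1-\tau)F_\ell+\tau A(F_\ell)F_\ell$, every input has $\delta(F_\ell)\to0$, but for almost every input $r_{\rm met}$ converges to some $r_\infty\in(0,1)$. If $HWH^\intercal\ne0$, then $r_\infty(tF)\to r_{\rm met}(F)$ as $t\to0$.*

Token collapse alone therefore does not explain a rising metric share. A small damped cloud collapses completely while keeping nearly the share it started with.

**Exceptional Inputs and Weights.** Let $J$ denote rotation of the plane by $\pi/2$.

**Proposition 4.2.** *Let $V>n\ge2$.*

*(a) For $n=2$ and $W=\cos\theta\,I+\sin\theta\,J$, a regular polygon centered at the origin has $r_{\rm met}=\cos^2\theta$ at every step of $F\mapsto A(F)F$.*

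*(b) If $W$ is invertible, $B\ne0$ and $0<\varepsilon<\frac13$, then a nonempty open set of inputs has $|\zeta_\ell|\ge|\log K_\ell|^{1+\varepsilon}$ at every step of $F\mapsto A(F)F$.*

*(c) Let $n=2$, $W=J+\varepsilon e_1e_1^\intercal$ with $\varepsilon>0$ small, and $W_V=\operatorname{diag}(\frac12,2)$. Under $F\mapsto A(F)FW_V$, a nonempty open set of inputs collapses with $r_{\rm met}\to0$.*

Part (a) shows that Theorem 3.1 cannot hold for all inputs. Part (b) shows that the base 3 in the decay of $1-r_{\rm met}$ is optimal, and that $\alpha$ must depend on the input. Part (c) shows that Theorem 3.2 needs the perturbation $Z$.

## 5 CONCLUSION

Without skip connections, collapsing attention generically becomes diffusive in the relative sense, and its metric becomes the outer square of its key offset. Damping removes this effect. These results are asymptotic and concern single unmasked heads without normalization or feedforward layers, so they do not account for measurements in trained encoders. We report no experiments. The multihead case, where (4) no longer describes the covariance, remains open.

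## A OMITTED STATEMENTS AND PROOFS

### A.1 Section 2

*Proof of Proposition 2.1.* Take the polar decomposition $Y=X^{1/2}WX^{1/2}=OQ$, so that $\Psi_W(X)=gg^\intercal$ with $g=X^{1/2}Q$. The derivative in the direction $X^{1/2}EX^{1/2}$ is $g(\mathcal DE+\mathcal OE)g^\intercal$, where

$$\mathcal DE=QEQ^{-1}+Q^{-1}EQ,\qquad \mathcal OE=O^\intercal EO.$$

On symmetric matrices, $\mathcal O$ is orthogonal. The operator $\mathcal D$ is self-adjoint with eigenvalues $\sigma_i/\sigma_j+\sigma_j/\sigma_i\ge2$ for $i\le j$, where $\sigma_i=\sigma_i(Y)$. Hence the derivative shortens no vector. A local diffeomorphism with this property and complete domain is a covering map. Since $\mathcal P$ is simply connected, the first claim follows.

Both operators preserve the traceless matrices, which are tangent to $\mathcal P_1$. There, $\det\mathcal D\ge\Delta(Y)$ and $\|\mathcal D^{-1}\mathcal O\|\le\frac12$, which gives the Jacobian bound.

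The Jacobian is thus a continuous proper function on $\{|\det Y|=1\}$. It equals one only if $\mathcal DE=2E$ and $O^\intercal EO=-E$ for every traceless $E$. This forces $Q=I$, $k=2$ and $O=\pm J$, so that $\chi(Y)=0$. As $\chi(Y)=\chi(W)$, compactness gives $\eta$. □

### A.2 Section 3

In the next two proofs, each $X_\ell$ is rescaled to have determinant one. Write $X=U\operatorname{diag}(e^{t_i})U^\intercal$ with $U$ orthogonal and $t_1\ge\dots\ge t_k$, and put $b=\log\Delta(X^{1/2})$. The volume element of $\mathcal P_1$ is

$$C\prod_{i<j}\sinh\tfrac{t_i-t_j}2\;dt\,dU\ \le\ Ce^{b}\,dt\,dU.\tag{7}$$

For the top eigenvector $u$ of $X$, we have $u^\intercal\Psi_W(X)u\ge\|X\|^3(u^\intercal Wu)^2$. Apply this to exterior powers, and let $p_j$ denote the $j$th leading principal minor. For bounded $W_\ell$ and $N_\ell^{\pm1}$, this gives

$$\|\wedge^jX_{\ell+1}\|\ge C^{-1}\|\wedge^jX_\ell\|^3\,p_j(U_\ell^\intercal W_\ell U_\ell)^2.\tag{8}$$

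**Lemma A.1.** *Let $W_\ell$ and $N_\ell^{\pm1}$ be bounded, with $W_\ell$ invertible and $\|\operatorname{sym}W_\ell\|\ge e^{-\ell}$ for large $\ell$. For almost every $X_0$ with a slow orbit, $\log\operatorname{cond}X_\ell=O(\ell)$.*

*Proof.* Submultiplicativity gives $e^{b_{\ell+1}}\le Ce^{b_\ell}\Delta(X_\ell^{1/2}W_\ell X_\ell^{1/2})$. By Proposition 2.1, the diffeomorphism $X_0\mapsto X_\ell$ therefore has Jacobian at least $C^{-\ell}e^{b_\ell-b_0}$. By (7), it carries the volume on a compact set to a measure of density at most $C^{\ell+1}$ with respect to $dt\,dU$.

Put $a_\ell=\log\|X_\ell\|$. The unit vectors with $|u^\intercal W_\ell u|\le\varepsilon\|\operatorname{sym}W_\ell\|$ have measure $O(\sqrt\varepsilon)$. Within the compact set, the $X_0$ with $a_\ell\le3^\ell$ and $|u_\ell^\intercal W_\ell u_\ell|\le e^{-C_1\ell}$ thus have volume at most $C^{\ell+1}3^{k\ell}e^{-(C_1-1)\ell/2}$. This is summable for large $C_1$.

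By Borel–Cantelli and (8), almost every slow orbit eventually satisfies $a_{\ell+1}\ge3a_\ell-C\ell$. Iterating and using $a_\ell=o(3^\ell)$ gives $a_\ell\le C\sum_{j\ge0}3^{-j-1}(\ell+j)=O(\ell)$. □

*Proof of Proposition 3.3.* **(a)** Scale $W$ so that $|\det W|=1$. Set $g_0=X_0^{1/2}$, $Y_\ell=g_\ell Wg_\ell^\intercal$ and $g_{\ell+1}=Y_\ell g_\ell$. Then $X_\ell=g_\ell^\intercal g_\ell$ and $Y_{\ell+1}=Y_\ell^2Y_\ell^\intercal$.

Write $Y_\ell=Oe^{\Sigma}$ in polar form, and let $\tilde\Sigma=O\Sigma O^\intercal$ and $D_\ell=|\Sigma|$. Then $Y_{\ell+1}=Oe^\Sigma e^{2\tilde\Sigma}$. The inequality $d(e^{E},e^{E'})\ge|E-E'|$ for symmetric matrices (Bhatia, 2007, Chapter 6) gives

$$D_{\ell+1}^2\ge|\Sigma+2\tilde\Sigma|^2=D_\ell^2+2|\Sigma+\tilde\Sigma|^2.\tag{9}$$

By Lemma A.1, we may assume $D_\ell=O(\ell)$. We claim that $\Sigma+\tilde\Sigma=0$ at $\ell=0$.

Suppose not. Then $D_\ell\ge D_1>D_0$ for $\ell\geq1$, and (9) forces $|\Sigma+\tilde\Sigma|/D_\ell\to0$ along a subsequence. Refine it so that $O\to O_*$ and $\Sigma/D_\ell\to\Xi$. Then $\Xi$ is nonzero and traceless, $O_*\Xi O_*^\intercal=-\Xi$, and $O_*^2$ commutes with $\Xi$. The matrices

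$$\Gamma_\ell=Y_\ell^{-\intercal}Y_\ell=O^2e^{-O^\intercal\Sigma O}e^\Sigma$$

are all similar to $W^{-\intercal}W$. We contradict this in two cases.

- *$D_\ell\to D_*<\infty$.* Along the subsequence, $\Gamma_\ell\to O_*^2e^{2D_*\Xi}$. The logarithms of the moduli of its eigenvalues form a vector of norm $2D_*$. For $\Gamma_0$, Weyl's majorization of eigenvalues by singular values and the triangle inequality for $d$ bound this norm by $2D_0<2D_*$.
- *$D_\ell\to\infty$.* Let $j<k$ be the dimension of the top eigenspace of $\Xi$, and let $w$ be a unit $j$-vector spanning it. The matrices $\wedge^je^\Sigma$ and $\wedge^je^{-O^\intercal\Sigma O}$ have norms tending to infinity, and both converge to $ww^\intercal$ after division by their norms. Since $(\wedge^jO_*^2)w=\pm w$, the trace of $\wedge^j\Gamma_\ell$ is unbounded.

This proves the claim, so $Y_0^2=O^2$ is orthogonal. Hence $W^\intercal XW^\intercal XWXWX$ is a scalar matrix at $X=X_0$. This is a homogeneous polynomial condition on $X$. It fails at $X=vv^\intercal$ when $v^\intercal Wv\ne0$, because the product then has rank one. It therefore defines a null set.

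**(b)** Put $p=p_1\cdots p_{k-1}$. We first show that $|p_1\cdots p_m|^{-s}$ is integrable on cubes of $m\times m$ matrices for every $0<s<1$. Integrate the entries in the order

$$w_{1m},\ w_{m1},\ w_{1,m-1},\ w_{m-1,1},\ \dots,\ w_{11},$$

which follows the antidiagonal term orders used for minors (Knutson & Miller, 2005). At its turn, each entry occurs in just one factor, and occurs affinely. The bound $\int_{-C}^C|a_1x+a_0|^{-s}dx\le C_s|a_1|^{-s}$ replaces that factor by its leading coefficient. What remains at the end is the same product for the block with indices $2,\dots,m-1$, so induction applies.

It follows that $I_\ell(s)=\int|p(U^\intercal W_\ell U)|^{-s}dU$ has expectation bounded in $\ell$. By Borel–Cantelli, almost surely $I_\ell(s)\le\ell^2$ eventually, for each rational $s\in(0,1)$. The hypotheses of Lemma A.1 hold almost surely by the same argument.

Next, $\sup_\ell\Pr(\chi(W_\ell)<\varepsilon)\to0$ as $\varepsilon\to0$. By Markov's inequality and Fatou's lemma, almost surely there are $\varepsilon>0$ and infinitely many $L$ such that $\chi(W_\ell)\ge\varepsilon$ for at least half of the $\ell<L$. For these $L$ and all $\ell\ge L$, Proposition 2.1 shows that $X_0\mapsto X_\ell$ has Jacobian at least $e^{cL}$, with $c>0$ fixed.

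Fix such weights. By Lemma A.1, it suffices to show that

$$\mathcal N=\{X_0: b_\ell\le C_2(\ell+1)\text{ for all }\ell\}$$

is null for each $C_2$. Every orbit from $\mathcal N$ has some $\ell\in[L,2L)$ with $b_{\ell+1}\le b_\ell+3C_2$. Multiplying (8) over $j<k$ shows that $|p(U_\ell^\intercal W_\ell U_\ell)|\le Ce^{-b_\ell}$ at that layer. By (7) and Markov's inequality, the possible $X_\ell$ have volume at most

$$CI_\ell(s)\int_{b\le2C_2L}e^{(1-s)b}\,dt\le CL^{k+1}e^{2C_2(1-s)L}.$$

Summing over $\ell$ gives $\operatorname{vol}\mathcal N\le CL^{k+2}e^{(2C_2(1-s)-c)L}$. Take $s$ close to one and let $L\to\infty$. □

The next two lemmas concern the dynamics of Proposition 3.4 and use only (5). Tokens remain in their initial convex hull, so centroids are bounded.

**Lemma A.2.** *Preimages of null sets under each layer are null.*

*Proof.* The layer is real analytic, so one point with nonzero Jacobian suffices. Take $F=xv_0^\intercal$ and put $w=v_0^\intercal W_\ell v_0\ne0$. The derivative there is block triangular. On features orthogonal to $v_0$ it acts by $\mathrm{softmax}_j(wxx^\intercal)$. For distinct $x_i$ this is invertible, being a row rescaling of a generalized Vandermonde matrix.

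The remaining block is the derivative of $x\mapsto\mathrm{softmax}_j(wxx^\intercal)x$. Its determinant $h_V(w,x)$ is analytic and satisfies $h_V(w,tx)=h_V(wt^2,x)$. If it vanished identically in $x$ for one $w\ne0$, it would do so for all $w$. So take $w=1$ and induct from $h_1=1$. Choose positive $x_1,\dots,x_{V-1}$ with $h_{V-1}\ne0$, and let $x_V\to-\infty$. The attention weights between token $V$ and the others vanish exponentially, as do their derivatives. Hence $h_V\to h_{V-1}\neq0$. □

**Lemma A.3.** *For almost every collapsing input, there are $k\ge1$, constants $\gamma,c_1\in(0,\infty)$, and an ordering of the features with the following property. If $H^1_\ell$ denotes the first $k$ columns, then $|H_\ell|$ and $\sigma_k(H_\ell^1)$ are both $e^{-(\gamma+o(1))3^\ell}$, while $\sigma_{k+1}(H_\ell)\le e^{-(\gamma+c_1)3^\ell}$ for large $\ell$.*

We say that such an orbit has *type $k$*.

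*Proof.* We use the Green function construction from complex dynamics (Hubbard & Papadopol, 1994). Fix integers $\rho,m$, and consider the complex domain

$$\Omega=\{|\bar f_m|<\rho,\ |H_m|<e^{-C'(m+1)}\}.$$

For large $C'$, (3) shows inductively that all later layers are holomorphic on $\Omega$, with $|H_\ell|<e^{-C'(\ell+1)}$ and $|H_{\ell+1}|\le e^{C(\ell+1)}|H_\ell|^3$. The plurisubharmonic functions

$$3^{-\ell}\log|H_\ell|+C\sum_{j\ge\ell}(j+1)3^{-j-1}$$

are then negative and decrease to a limit $-\gamma$.

The limit is finite at small nonconstant states $xv_0^\intercal$. Indeed, these remain of that form, and (3) and (5) give $|H_{\ell+1}|\ge e^{-C(\ell+1)}|H_\ell|^3$ for them. A decreasing limit of plurisubharmonic functions on a domain, unless identically $-\infty$, equals $-\infty$ only on a pluripolar set. Such a set meets the real subspace in a null set (see Klimek, 1991). Every collapsing orbit enters one of countably many $\Omega$, so Lemma A.2 gives $0<\gamma<\infty$ almost everywhere.

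Now put $\omega_j=\|\wedge^jH\|+|H|^{j+1/3}$. By (3), $\omega_j(\ell+1)\le e^{O(\ell)}\omega_j(\ell)^3$. Hence $3^{-\ell}\log\omega_j$ has a limit in $[-(j+\frac13)\gamma,-j\gamma]$. Let $k$ be the largest $j$ for which this limit is $-j\gamma$. Then $\sigma_k(H_\ell)=e^{-(\gamma+o(1))3^\ell}$, and $\sigma_{k+1}\le\omega_{k+1}/\|\wedge^kH\|$ gives $c_1$.

Let $\mathcal E_\ell$ be the span of the top $k$ right singular vectors of $H_\ell$. For a unit vector $u\perp\mathcal E_\ell$, (3) gives

$$|H_{\ell+1}u|\le e^{O(\ell)}\big(|H_\ell|^2\sigma_{k+1}(H_\ell)+|H_\ell|^4\big).$$

Dividing by $\sigma_k(H_{\ell+1})$ shows that the angles between successive $\mathcal E_\ell$ are summable. Order the features so that the limiting plane projects isomorphically onto the first $k$ coordinates. Then $\sigma_k(H^1_\ell)\ge\sigma_k(H_\ell)/C$ eventually. □

*Proof of Proposition 3.4.* We attach an exact orbit of $\Psi$ to each softmax orbit, and show that this assignment pulls null sets back to null sets.

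**Step 1: Uniform sets.** Below, $q$ denotes varying exponents that depend only on $n$ and $V$, and $q_0$ exceeds twice each of them. Fix $k$, a feature ordering, rationals $0<c\le\gamma_0$, and integers $\rho,m$. Put

$$\eta_\ell=e^{-c3^\ell},\qquad \Lambda_\ell=\eta_\ell^{-1/q_0},\qquad G_\ell=V^{-1/2}e^{\gamma_03^\ell}H_\ell.$$

Let $\mathcal B$ be the Borel set of states $(\bar f_m,G_m)$ of type $k$ such that, for all $\ell\ge m$,

$$|\bar f_\ell|\le\rho,\qquad |G_\ell|\le\Lambda_\ell,\qquad \sigma_k(G^1_\ell)\ge\Lambda_\ell^{-1},\qquad\sigma_{k+1}(G_\ell)\le\eta_\ell.$$

An orbit of type $k$ meets these conditions for suitable $c,\gamma_0,\rho$ and all large $m$. We may therefore take $m$ as large as needed, and absorb factors $e^{O(\ell)}$ into $\Lambda_\ell$.

Call a sequence of functions on $\mathcal B$ *tame* if its suprema and Lipschitz constants are at most $\Lambda_\ell^q$. Call it *negligible* if they are at most $\Lambda_\ell^q\eta_\ell$. Tail sums of negligible sequences are negligible, and so are their products with tame sequences. We will repeatedly use $\prod_{j\le\ell}\Lambda_j\le\Lambda_\ell^{3/2}$.

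**Step 2: The reduced recursion.** Consider the convex set $|\bar f|\le\rho$, $|G|\le\Lambda_\ell$. By (3) and Cauchy's estimates, layer $\ell$ differs there from $(\bar f,G)\mapsto(\bar f,GW_\ell G^\intercal G)$ by a map with supremum and Lipschitz constant at most $\Lambda_\ell^q\eta_\ell$. By composition, $(\bar f_\ell,G_\ell)$ is tame, and this difference is negligible along orbits.

Regress the remaining columns of $G$ on the first $k$, writing

$$G=G^1M+(0\ \ R),\qquad M=(I\ \ T),\qquad (G^1)^\intercal R=0,\qquad X=(G^1)^\intercal G^1.$$

The sequences $X^{\pm1}$, $T$ and $R$ are tame. Each column of $R$ has length at most $\|\wedge^{k+1}G\|/\sqrt{\det X}\le\Lambda_\ell^q\eta_\ell$, so $R^\intercal R$ is negligible. Up to negligible terms, therefore,

$$G_\ell^\intercal G_\ell=M_\ell^\intercal X_\ell M_\ell,\qquad G_{\ell+1}=(G_\ell W_\ell M_\ell^\intercal X_\ell)M_\ell .$$

It follows that $T_{\ell+1}-T_\ell$ is negligible. Thus $T_\ell$ and $\bar f_\ell$ converge with negligible errors. Putting $\tilde W_\ell=M_\infty W_\ell M_\infty^\intercal$, we also find that

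$$e_\ell=X_{\ell+1}-\Psi_{\tilde W_\ell}(X_\ell)$$

is negligible. Since $X_{\ell+1}\succeq\Lambda_\ell^{-6}I$, taking determinants gives $|\det\tilde W_\ell|\ge\Lambda_\ell^{-q}$. Hence $\tilde W_\ell^{\pm1}$ is tame, and $d(X_{\ell+1},\Psi_{\tilde W_\ell}(X_\ell))\le\Lambda_\ell^q\eta_\ell$.

**Step 3: An exact orbit.** The map $\Phi(X,W)=\Psi_W^{-1}(X)$ is smooth and semialgebraic. A continuous semialgebraic function on a closed semialgebraic set has polynomial growth (Bochnak et al., 1998, Proposition 2.6.2). So $\Phi$ and its first two derivatives are polynomially bounded in $|X^{\pm1}|$ and $|W^{\pm1}|$. Where these norms are at most $\Lambda\geq2$, both $\Phi$ and $\partial_X\Phi$ are $\Lambda^q$-Lipschitz: integrate along segments for nearby points, and use the supremum bound for the others.

For $m\le\ell\le L$, define $X_L^L=X_L$ and, going backward, $X_\ell^L=\Phi(X_{\ell+1}^L,\tilde W_\ell)$. Proposition 2.1 gives

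$$d(X_\ell^L,X_\ell)\le\sum_{j\ge\ell}\Lambda_j^q\eta_j\le1.\tag{10}$$

Thus $|(X_\ell^L)^{\pm1}|\le\Lambda_\ell^q$, and by composition $X^L_\ell$ has Lipschitz constant at most $\Lambda_L^q$.

Set $X_{L+1}^L=\Psi_{\tilde W_L}(X_L)$, and let $\mathcal L_\ell$ be the average of $\partial_X\Phi(\cdot,\tilde W_\ell)$ over the segment from $X^L_{\ell+1}$ to $X^{L+1}_{\ell+1}$. Then

$$X_m^{L+1}-X_m^L=\mathcal L_m\cdots\mathcal L_L\,e_L.$$

Each $\mathcal L_\ell$ has supremum at most $\Lambda_\ell^q$ and Lipschitz constant at most $\Lambda_L^q$. By the product rule, this difference is negligible in $L$. Hence $X^*=\lim_LX_m^L$ exists, and $X^*-X_m$ has Lipschitz constant at most $\Lambda_m^q\eta_m$. By (10), the exact orbit of $X^*$ under the maps $\Psi_{\tilde W_\ell}$ stays within distance one of $X_\ell$. It is therefore slow.

**Step 4: Null sets.** The triple $\pi=(\bar f_m,X_m,T_m)$ and the pair $(G_m^1X_m^{-1/2},R_m)$ form smooth product coordinates on the states with $\operatorname{rank}G_m^1=k$. Fix the pair. On the resulting slice of $\mathcal B$, the state is a $\Lambda_m^q$-Lipschitz function of $\pi$.

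The map $\Theta=(\bar f_\infty,X^*,T_\infty)$ thus differs from $\pi$ by a function of $\pi$ with Lipschitz constant at most $\Lambda_m^q\eta_m<\frac12$. So $\Theta$ has a Lipschitz inverse on each slice. By Fubini's theorem, preimages of null sets under $\Theta$ are null.

By (4), the hypothesis on $M$ depends only on its row space, so it holds for $M=(I\ \ T)$ with almost every $T$. For $k\ge2$, the image of $\Theta$ therefore lies in a null set, and $\mathcal B$ is null. There are countably many sets $\mathcal B$, so Lemmas A.2 and A.3 show that almost every collapsing input has type 1.

For $k=1$, Step 2 gives (6), after decreasing $c$, with $v$ proportional to $M_\infty^\intercal$. The final assertion follows from the property of $\Theta$ just proved and Lemma A.2. □

*Proof of Theorem 3.1.* By (2), every input is collapsing, and (5) holds because $S\neq0$. For almost every $M$, the matrix $MWM^\intercal$ is not skew. If it is singular, no orbit stays in $\mathcal P$. Otherwise Proposition 3.3(a) applies. Hence (6) holds almost everywhere.

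Put $w=v^\intercal Wv$ and $s=\bar f_\infty^\intercal Wv$. Both are nonzero for almost every input, by the last assertion of Proposition 3.4. Substitute (6) into (1) and use $v^\intercal Bv=0$. With $\varepsilon_\ell=e^{-c3^\ell}$, this gives

$$\beta_\ell=s\,x_\ell+O(\varepsilon_\ell|x_\ell|),\qquad\log K_\ell=w\,x_\ell x_\ell^\intercal+O(\varepsilon_\ell|x_\ell|^2),\qquad\zeta_\ell=O(\varepsilon_\ell|x_\ell|^2).\tag{11}$$

This is alignment with $\kappa=w/s^2$ and any $\alpha\in(2,2+c/\gamma)$. □

*Proof of Theorem 3.2.* Draw $Z$ uniformly from an arbitrary Frobenius ball. Put $\Pi_\ell=W_{V,0}\cdots W_{V,\ell-1}$. The features $F_\ell\Pi_\ell^{-1}$ follow the dynamics of Proposition 3.4 with weights

$$W'_\ell=\Pi_\ell(W_\ell+Z)\Pi_\ell^\intercal,$$

and they produce the same heads. Since $\|\Pi_\ell^{\pm1}\|\le C^\ell$, (2) shows that they are collapsing whenever $\delta(F_\ell)\to0$. For fixed nonzero vectors $y,v$, Borel–Cantelli shows that almost surely $y^\intercal W'_\ell v$ never vanishes and

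$$\log|y^\intercal W'_\ell v|=O(\ell).\tag{12}$$

In particular, (5) holds almost surely.

Fix $M$ of rank $k$, and factor $M\Pi_\ell=g_\ell\hat M_\ell$, where $\hat M_\ell$ has orthonormal rows. By (4), the substitution $X_\ell\mapsto g_\ell^\intercal X_\ell g_\ell$ turns the recursion for $\Psi_{MW'_\ell M^\intercal}$ into that of Proposition 3.3(b). The new weights are $\hat M_\ell(W_\ell+Z)\hat M_\ell^\intercal$, which have uniformly bounded densities and supports. The matrices $N_\ell=g_\ell^{-1}g_{\ell+1}$ have the singular values of $\hat M_\ell W_{V,\ell}$, so $N_\ell^{\pm1}$ is bounded. The substitution preserves slowness, because $\operatorname{cond}g_\ell\le C^{\ell+1}$.

Apply Proposition 3.3(b) from each starting layer. By Fubini's theorem, the hypotheses of Proposition 3.4 hold for almost every $Z$. Fubini's theorem and the last assertion of that proposition also give (12) for the limiting vector $v$, with $y=v$ and with $y=\bar f_\infty$, for almost every $Z$ and almost every collapsing input.

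After decreasing $c$, (11) now holds with $w_\ell=v^\intercal W'_\ell v$ and $s_\ell=\bar f_\infty^\intercal W_\ell'v$. Take $\kappa_\ell=w_\ell/s_\ell^2$. □

### A.3 Section 4

*Proof of Theorem 4.1.* By (2), each step multiplies the diameter by at most $1-\tau e^{-\|W\|\delta(F_0)^2}<1$. Put $\hat H_\ell=(1-\tau)^{-\ell}H_\ell$. For complex states with bounded centroid and small $H$, (3) gives

$$|\hat H_{\ell+1}-\hat H_\ell|\le C(1-\tau)^{2\ell}|\hat H_\ell|^3,\qquad |\bar f_{\ell+1}-\bar f_\ell|\le C(1-\tau)^\ell|\hat H_\ell|.$$

Thus $\hat H_\ell$ converges uniformly there to a holomorphic limit $\hat H_\infty=H_0+O(|H_0|^3)$. Every real orbit enters such a region, so $\hat H_\infty$ is real analytic on all of $\mathbb R^{V\times n}$.

Since $V\ge3$, neither $HSH^\intercal$ nor $HBH^\intercal$ vanishes identically on centered matrices. By the expansion, the analytic functions $\hat H_\infty S\hat H_\infty^\intercal$ and $\hat H_\infty B\hat H_\infty^\intercal$ are therefore nonzero almost everywhere. Because $r_{\rm met}$ is invariant under scaling of $H$, this gives $r_\infty\in(0,1)$. The same expansion gives the limit as $t\to0$. □

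*Proof of Proposition 4.2.* **(a)** Each token moves by $\vec f\mapsto\nabla\varphi(W^\intercal\vec f)$, where $\varphi(y)=\log\sum_je^{\langle y,\vec f_j\rangle}$ is strictly convex. This map is injective and commutes with rotation by $2\pi/V$. It therefore fixes the origin and produces another nondegenerate centered regular polygon. Hence $H^\intercal H$ is always scalar, and $r_{\rm met}=|S|^2/|W|^2=\cos^2\theta$.

**(b)** Take tokens in the unit ball and put $\sigma=\sigma_n(H)$. By (3),

$$\sigma'\ge\sigma_n(W)\sigma^3/V-O(|H|^4).$$

Fix a large $C$, and suppose that $\sigma\ge C(C|H|)^{1+\varepsilon}$ with $|H|$ sufficiently small. Since $3+3\varepsilon<4$, we get $\sigma'\ge\sigma^3/C$ and $|H'|\le C|H|^3$, so the condition persists. It holds near any sufficiently small nonzero $H$ with orthogonal columns of equal length. Finally,

$$|\zeta|\ge|B|\sigma^2\ge(\|S\||H|^2)^{1+\varepsilon}\ge|\log K|^{1+\varepsilon}.$$

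**(c)** Remove the value matrix as in the proof of Theorem 3.2. The weights become $W_\ell'=J+\varepsilon4^{-\ell}e_1e_1^\intercal$. Note that $\Psi_J(X)=(\det X)X$. By (3), while $H^\intercal H/|H|^2$ is within $\frac14$ of $I/2$, one layer changes it by $O(\varepsilon4^{-\ell}+|H_\ell|)$.

These changes sum to less than $\frac18$ when $\varepsilon$ and $|F_0|$ are small. Such inputs that start within $\frac18$ of $I/2$ therefore keep $\sigma_2(H_\ell)$ comparable to $|H_\ell|$ forever. They collapse by (2), and (1) gives $r_{\rm met}=O(16^{-\ell})$. □
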